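\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\pl}{\mathsf{p}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bw}{\bm{\omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hid}{\mathrm{hid}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Loss of Plasticity in Online Neural Actor-Critic Algorithms:\\ A Second Scaling Limit and the Lifetime of a ReLU Network}
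\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the online neural actor-critic algorithm wears out its critic. For networks with $N$ hidden units, the algorithm is known to follow an ODE with a constant, positive definite kernel for $O(N)$ steps. We follow the same algorithm for $O(N^3)$ steps. On this time scale the parameters of the critic move by order one and obey an explicit McKean--Vlasov equation, driven by the variance of the temporal-difference errors. When these errors are noisy, a dissipation law forces the hidden layer's part of the kernel to vanish along the visited states. The whole kernel vanishes for powers of the ReLU, and for sigmoid or tanh units with one-hot inputs. We then show that the phenomenon does not depend on the algorithm or on the environment. A wide two-layer ReLU network trained by plain gradient steps, with bounded outputs and bounded error signals of non-vanishing mean square, loses its ability to respond to errors after order $N$ steps, and not before. This holds simultaneously for all sequences of errors, random or adversarial.
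\end{abstract}

\section{Introduction}

An online actor-critic algorithm trains two neural networks on a stream of experience. The actor chooses the actions, and the critic estimates their values. The policy keeps changing, so the critic must remain able to learn for as long as the algorithm runs. For this reason it is usually given a constant learning rate.

Lam, Sirignano and Wang \cite{LSW} analysed this algorithm for networks with $N$ hidden units. Over $O(N)$ steps the distribution of the parameters does not move, and the outputs converge to an ODE governed by the neural tangent kernel (NTK) at initialisation. The kernel is positive definite, so the critic of the ODE tracks the value function for ever. This suggests that a wide critic can be trained indefinitely. However, the argument sends the width to infinity before the training time, and finite widths, ReLU units and McKean--Vlasov limits are left open in \cite{LSW}. Experiments point the other way. During long training, units become dormant and networks cease to adapt \cite{Dohare,Lyle,Sokar}. This is called \emph{loss of plasticity}.

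We determine how long a wide critic lasts, and what happens to it. There are three results.
\begin{enumerate}
\item The algorithm of \cite{LSW} has a second scaling limit, at order $N^3$ steps. There each neuron of the critic follows a McKean--Vlasov equation (Theorem \ref{thm:limit}).
\item Along this equation, noise in the temporal-difference errors destroys the hidden layer's part of the kernel, and in several standard cases the whole kernel (Theorem \ref{thm:collapse}). In particular, the limits of large width and long training do not commute.
\item With a step size that does not vanish, a ReLU network has a lifetime of order $N$ steps, whatever errors it is trained on (Theorem \ref{thm:relu}). No choice of loss, exploration, replay or target network can keep its outputs bounded and its plasticity intact for longer, unless the errors die out.
\end{enumerate}

\subsection{Literature Review: Long Training of Wide Networks}

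\paragraph{Scaling limits in reinforcement learning} The NTK \cite{Jacot} was used to derive ODE limits for Q-learning in \cite{SS} and for actor-critic in \cite{LSW}. Expansions in $N$ for other normalisations are given in \cite{GSS}. These limits hold on bounded intervals of ODE time. Finite-time analyses such as \cite{Cai,Wang} project the parameters onto a ball around their initial values, which excludes the motion studied here. McKean--Vlasov equations for temporal-difference (TD) learning arise under the mean-field normalisation \cite{ZhangMF,Settai}, where the mean TD error drives the neurons. Ours arises under the NTK normalisation and is driven by the variance of the error.

\paragraph{Drift caused by noise} Small noise moves a system slowly along a manifold of equilibria \cite{Katz}. For regression with label noise this motion reduces the squared norm of the network's gradient \cite{Blanc,LWA}. Kumar et al.\ \cite{DR3} carried the idea to offline TD learning. They studied the stability of fixed points under additive noise, using a Lyapunov equation for the covariance. Zhang et al.\ \cite{ZhangLN} showed that label noise shrinks the weights of a two-layer \emph{linear} network and takes it out of the kernel regime. The basic mechanism in our paper is therefore known. What is new in Theorems \ref{thm:limit} and \ref{thm:collapse} is a joint limit in width and time, from random initialisation, for nonlinear units and Markov data controlled by an actor, together with a dissipation law which does not require a gradient structure. Theorem \ref{thm:relu} dispenses with the noise model and the equilibrium altogether.

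\paragraph{Loss of plasticity} Joudaki et al.\ \cite{Joudaki} identify invariant manifolds of frozen or cloned units, from which gradient methods cannot escape. Gradient noise can make such sets attractive \cite{Chen}, and this is analysed for a network of two ReLU units in \cite{Zhao}. The paper \cite{Over} argues that width sustains plasticity. Theorem \ref{thm:relu} shows that width postpones the loss by a time proportional to $N$ and cannot prevent it. We know of no earlier result of this kind that holds for every learning signal.

\subsection{Our Mathematical Approach}

Consider the single neuron $cw$. A gradient step of size $u$, followed by one of size $-u$, sends $(c,w)$ to $(1-u^2)(c,w)$. The two pushes cancel, but their squares are taken out of the weights. A responsive network with bounded outputs must receive pushes that nearly cancel, so it should pay this cost all the time. Both proofs make this observation precise.

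For the scaling limit we take two tools from \cite{LSW}: the Poisson equation for the sampling chain, and the Lyapunov function $\phi^\top A^{-1}\phi$, where $\phi$ is the critic error and $A$ is the kernel. We subtract from each neuron its fast response to $\phi$, and average the remaining quadratic term. The TD operator is not symmetric, so the average has an antisymmetric part. This part must be bounded uniformly as the kernel and the stationary distribution degenerate, which is done in Lemma \ref{lem:G}.

For ReLU units a Taylor expansion is not available, since many neurons may sit on the kinks of the activation. We replace it by a deterministic lemma. A ReLU neuron driven by a signal with bounded partial sums stays near its starting point, however often it crosses the kinks.

\subsection{Organisation of the analysis}

The algorithm is defined in Section \ref{s:alg} and the results are stated in Section \ref{s:main}. We derive the limit equation in Section \ref{s:derive} and study it in Section \ref{s:analysis}. Section \ref{s:relu} treats ReLU networks and does not rely on the two preceding sections. Two technical lemmas are proved in the Appendix.

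\section{Actor-Critic Algorithms}\label{s:alg}

We write $|\cdot|$ for the Euclidean and operator norms, $\langle\psi,\nu\rangle=\int\psi\,d\nu$, and $\Delta X_k=X_{k+1}-X_k$.

\subsection{Markov Decision Processes}

The state space $\mathcal X$ and the action space $\mathcal A$ are finite, and $\gamma\in(0,1)$ is the discount factor. At the pair $\xi_k=(x_k,a_k)$, a reward $r_k\in[-1,1]$ and a state $x_{k+1}$ are drawn from a law depending only on $\xi_k$. The mean reward is $r(\xi_k)$, and $x_{k+1}\sim p(\cdot\mid\xi_k)$. A policy $g$ induces the transition matrix $\sP_g(\xi,\xi')=p(x'\mid\xi)g(x',a')$ on the $M$ state-action pairs.

\begin{assumption}\label{as:mdp}
Each pair $\xi$ is identified with a nonzero input vector in $\R^d$, and no two inputs are proportional. For the uniform policy $g$, some power $\sP_g^{n_0}$ has only positive entries.
\end{assumption}

A fully supported policy $g$ has a stationary distribution $\pi^g>0$ and an action-value function $V^g=(I-\gamma\sP_g)^{-1}r$. Define the variance of the TD target, the TD matrix and the noise matrix by
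\begin{gather*}
s_g(\xi)^2=\operatorname{Var}\Big(r_k+\gamma\sum_aV^g(x_{k+1},a)g(x_{k+1},a)\Bigm|\xi_k=\xi\Big),\\
L_g=\diag(\pi^g)(I-\gamma\sP_g),\qquad \Gamma_g=\diag(\pi^gs_g^2).
\end{gather*}
By Jensen's inequality $\sP_g$ is a contraction of $L^2(\pi^g)$. This gives the classical bound \cite{TVR}
\begin{equation}\label{eq:coercive}
\phi^\top L_g\phi\ge(1-\gamma)\sum_\xi\pi^g(\xi)\phi(\xi)^2 .
\end{equation}

\subsection{Online Neural Network Actor-critic Algorithm}

A neuron $\omega=(c,w)\in\R^{1+d}$ has outputs $h_\xi(\omega)=c\,\sigma(w\cdot\xi)$. Let $J(\omega)$ be the matrix with columns $\nabla h_\xi(\omega)$. The critic, the actor and the sampling policy at step $k$ are
\[
Q_k(\xi)=\frac1{\sqrt N}\sum_{i=1}^Nh_\xi(\omega^i_k),\qquad
P_k(\xi)=\frac1{\sqrt N}\sum_{i=1}^Nh_\xi(\theta^i_k),\qquad
g_k=\frac{\eta_k}{\#\mathcal A}+(1-\eta_k)f_k,
\]
where $f_k(x,\cdot)=\mathrm{Softmax}(P_k(x,\cdot))$. As in \cite{LSW}, two chains are run with independent randomness, and both draw their $k$th action from $g_k$. The critic's chain $\xi_k$ moves according to $p$. The actor's chain $\tilde\xi_k$ moves according to $\gamma p+(1-\gamma)\rho_0$, where $\rho_0$ is the initial distribution. Let $\eps=\alpha/N$ with $\alpha>0$, and let $(e_\xi)$ be the standard basis of $\R^M$. The updates are
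\begin{align}
\delta_k&=r_k+\gamma\sum_aQ_k(x_{k+1},a)g_k(x_{k+1},a)-Q_k(\xi_k),\qquad u_k=\eps\,\delta_k\,e_{\xi_k},\label{eq:td}\\
\omega^i_{k+1}&=\omega^i_k+N^{-1/2}J(\omega^i_k)\,u_k,\label{eq:update}\\
\theta_{k+1}&=\theta_k+\frac{\zeta_k}{N}\,\mathrm{clip}\big(Q_k(\tilde\xi_k)\big)\,\nabla_\theta\log f_k(\tilde\xi_k),\label{eq:actor}
\end{align}
where $\mathrm{clip}$ is a bounded function. Let $\nu^N_k$ be the empirical measure of the neurons $\omega^i_k$. The kernel of a measure $\nu$ is $A(\nu)=\langle J^\top J,\nu\rangle=A^\out(\nu)+A^\hid(\nu)$, where
\[
A^\out_{\xi\xi'}(\nu)=\langle\sigma(w\cdot\xi)\sigma(w\cdot\xi'),\nu\rangle,\qquad
A^\hid_{\xi\xi'}(\nu)=\langle c^2\sigma'(w\cdot\xi)\sigma'(w\cdot\xi'),\nu\rangle\,\xi\cdot\xi' .
\]
The diagonal entry $A^\hid_{\xi\xi}(\nu^N_k)$ is the squared gradient of $Q_k(\xi)$ with respect to the hidden layer.

\begin{assumption}[Learning and exploration rates]\label{as:rates}
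We have $\zeta_k=(1+k/N)^{-\beta}$ with $3/4<\beta\le1$. Either $\eta_k=(1+\log^2(1+k/N))^{-1}$, or $\eta_k$ is a constant in $(0,1]$.
\end{assumption}

\begin{assumption}[Networks]\label{as:nn}
The functions $\sigma,\sigma',\sigma''$ are bounded and Lipschitz. All neurons are initialised independently with law $\nu_0=\nu^c\otimes\nu^w$. The law $\nu^c$ has a symmetric density on $[-1,1]$, and its support contains $0$. One of the following holds.
\begin{enumerate}
\item[(a)] The function $\sigma$ is not constant, and $\nu^w$ has full support.
\item[(b)] The support of $\nu^w$ is compact and contains a neighbourhood of $0$. For some $m\ge3$ we have $\sigma(z)=\max(z,0)^m$ whenever $|z|\le(\rho+1)\max_\xi|\xi|$, where $\rho$ bounds $|\omega|$ on the support of $\nu_0$.
\end{enumerate}
\end{assumption}

The functions $w\mapsto\sigma(w\cdot\xi)$ are linearly independent whenever $\sigma$ is continuous and not a polynomial. Indeed, take a vanishing combination in which $\xi$ appears. For each $\xi'\ne\xi$, apply a finite difference in a direction orthogonal to $\xi'$ but not to $\xi$. It follows that all differences of $\sigma$ of order $M-1$ vanish, so $\sigma$ is a polynomial. In particular, $A(\nu_0)$ is positive definite.

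\section{Main Result}\label{s:main}

Let $A$ be positive definite and let $g$ be fully supported. Along $\dot z=-L_gAz$, inequality \eqref{eq:coercive} gives
\begin{equation}\label{eq:hurwitz}
\frac{d}{dt}z^\top Az\le-2(1-\gamma)\,\min_\xi\pi^g(\xi)\,\lambda_{\min}(A)\,z^\top Az .
\end{equation}
Hence the Lyapunov equation below has a unique solution $S$, which is symmetric, and we may define $G$ by
\begin{equation}\label{eq:G}
L_gAS+SAL_g^\top=\Gamma_g,\qquad G(g,A)=L_gAS .
\end{equation}
Note that $G+G^\top=\Gamma_g$. For an $M\times M$ matrix $X$ put
\[
b(\omega;X)=-\sum_{\xi,\xi'}X_{\xi\xi'}\,\nabla^2h_\xi(\omega)\,\nabla h_{\xi'}(\omega).
\]
Given a measurable path $(g_\tau)$ of fully supported policies, the limit equation is
\begin{equation}\label{eq:MV}
\frac{d}{d\tau}\Phi_\tau(\omega)=b\big(\Phi_\tau(\omega);\,G(g_\tau,A(\nu_\tau))\big),\qquad
\Phi_0(\omega)=\omega,\qquad \nu_\tau=\nu_0\circ\Phi_\tau^{-1}.
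\end{equation}
The slow time of step $k$ is $\tau_k=\eps^2k/N=\alpha^2k/N^3$. For $T>0$ let $K=\lfloor TN^3/\alpha^2\rfloor$. We write $\phi_k=Q_k-V^{g_k}$ and $\vartheta=2\beta-3/2\in(0,1/2]$.

\begin{theorem}[Second Scaling Limit of the Critic]\label{thm:limit}
Under Assumptions \ref{as:mdp}, \ref{as:rates} and \ref{as:nn}, equation \eqref{eq:MV} has a unique global solution for every policy path. Let $(\Phi,\nu)$ be the solution for the path produced by the algorithm, which equals $g_k$ on $[\tau_k,\tau_{k+1})$. Fix $T>0$ and a function $\psi$ that is bounded and Lipschitz on $\{|c|\le2\}$. There is a constant $C$ such that, for large $N$, with probability at least $1-1/N$,
\begin{gather}
\max_{k\le K}\Big(\max_{i\le N}|\omega^i_k-\Phi_{\tau_k}(\omega^i_0)|+|\langle\psi,\nu^N_k-\nu_{\tau_k}\rangle|\Big)\le\frac{(\log N)^C}{N^\vartheta},\label{eq:main1}\\
\Big|\frac1K\sum_{k<K}\Big(N\phi_k^\top L_{g_k}\phi_k-\frac\alpha2\tr\big(\Gamma_{g_k}A(\nu^N_k)\big)\Big)\Big|\le\frac{(\log N)^C}{\sqrt N}.\label{eq:main2}
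\end{gather}
\end{theorem}

The theorem neither assumes nor asserts that the policy converges. This costs us nothing, because the next result is uniform over policy paths.

\begin{theorem}[Collapse of the Kernel]\label{thm:collapse}
Under Assumptions \ref{as:mdp} and \ref{as:nn}, every solution of \eqref{eq:MV} satisfies
\begin{equation}\label{eq:diss1}
\langle c^2,\nu_T\rangle+\int_0^T\tr\big(\Gamma_{g_\tau}A^\hid(\nu_\tau)\big)\,d\tau=\langle c^2,\nu_0\rangle\qquad\text{for all }T .
\end{equation}
Suppose in addition that either
\begin{enumerate}
\item[(i)] Assumption \ref{as:nn}(b) holds, or
\item[(ii)] the inputs are orthonormal, $\nu^w$ is Gaussian, and $\sigma$ is the sigmoid or $\tanh$.
\end{enumerate}
Then, with $C$ independent of $T$ and of the policy path,
\begin{equation}\label{eq:diss2}
\int_0^T\tr\big(\Gamma_{g_\tau}A(\nu_\tau)\big)\,d\tau\le C\log(2+T).
\end{equation}
The logarithm can be omitted except for the sigmoid.
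\end{theorem}

\begin{corollary}\label{cor:finite}
In the setting of Theorem \ref{thm:limit}, suppose that $s_g(\xi)\ge s>0$ for all $g$ and $\xi$. Then, with probability tending to one,
\[
\frac1K\sum_{k<K}\sum_\xi\pi^{g_k}(\xi)\,A^\hid_{\xi\xi}(\nu^N_k)\le\frac{2}{s^2T}.
\]
In cases (i) and (ii) the same average for the whole kernel is at most $C\log(2+T)/(s^2T)$. If the exploration rate is constant, the weights $\pi^{g_k}(\xi)$ can be removed at the cost of a constant factor.
\end{corollary}

The hypothesis holds, for instance, when the rewards carry independent noise. The drift in \eqref{eq:MV} is bounded, so the kernel is asymptotically constant for $o(N^3)$ steps. Thus $N^3$ is exactly the order of time for which the kernel of \cite{LSW} remains valid. By \eqref{eq:main2}, the value error gives no warning of the collapse: it shrinks with the kernel. In case (b) the proof shows that the neurons stay in the range where $\sigma(z)=\max(z,0)^m$, so the results also hold for the untruncated activation.

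We now turn to ReLU units and arbitrary learning rules. A plain gradient or semi-gradient step on any loss of the outputs, with any batch and step size, has the form \eqref{eq:update} for some $u_k\in\R^M$. We call a finite sequence $(u_k)$ a \emph{signal}. Its \emph{length} is $\sum_k|u_k|$, and its \emph{net push} is $Z_k=\sum_{j<k}u_j$. Write $\bw=(\omega^1,\dots,\omega^N)$.

\begin{definition}[Plasticity]
The plasticity of the network $\bw$ at length $\ell>0$ is
\[
\pl_\ell(\bw)=\inf\ \frac{\max_k|Q_k-Q_0|}{\max_k|Z_k|}.
\]
The infimum is over nonzero signals of length at most $\ell$, applied through \eqref{eq:update} starting from $\bw$.
\end{definition}

For a linear model with kernel $A$ we have $Q_k-Q_0=AZ_k$, so the plasticity is $\lambda_{\min}(A)$. For a smooth network it is at most $\lambda_{\min}(A)$, as one small step shows. In general, a small value of $\pl_\ell$ means that some sequence of errors accumulates while the network does almost nothing to correct it.

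\begin{theorem}[Lifetime of a ReLU Network]\label{thm:relu}
Let $\sigma(z)=\max(z,0)$ with $\sigma'(0)=0$, and let the inputs be nonzero and pairwise non-proportional. Initialise the neurons independently with the standard Gaussian law $\nu_0$, and let $\lambda_0=\lambda_{\min}(A(\nu_0))>0$. There are $\kappa,C>0$, depending only on the inputs, such that the following holds with probability tending to one as $N\to\infty$.

Take any $\lambda\in(0,1]$, any $\bar Q,\ell\in[1,\kappa\sqrt N]$, and any signal $u_0,\dots,u_{n-1}$ with $|u_k|\le\ell/2$, along which $|Q_k|\le\bar Q$ for all $k\le n$.
\begin{enumerate}
\item If $\sum_k|u_k|\le\kappa N/\bar Q$, then $\pl_\ell(\bw_k)\ge\lambda_0/2$ for all $k\le n$.
\item If $\sum_k|u_k|\le\lambda^2\ell N/\bar Q^2$ and $\sum_k|u_k|^2\ge CN/\lambda^2$, then $\pl_\ell(\bw_k)<\lambda$ for some $k\le n$.
\end{enumerate}
\end{theorem}

For example, suppose that $|u_k|\le1$ and that the mean square of the signal is bounded below. Then part 2 applies with $n$ of order $N$ and with $\ell$ independent of $N$. The errors may come from noise or from a changing task. For the critic we obtain the following.

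\begin{corollary}\label{cor:relu}
Train this ReLU network by \eqref{eq:td}--\eqref{eq:update} with a fixed $\eps\in(0,1]$. Allow the policy, the transition law and the law of the rewards in $[-1,1]$ to depend arbitrarily on time and on the past. Suppose that the conditional mean of $\delta_k^2$ given the past is at least $s^2\in(0,1]$. Fix $\lambda\in(0,1]$, let $1\le\bar Q\le N^{1/7}$, and put $\ell=C\bar Q^3/(\eps s^2\lambda^4)$. With probability tending to one, there is a step
\[
k\le\frac{CN}{\eps^2s^2\lambda^2}
\]
at which $|Q_k|>\bar Q$ or $\pl_\ell(\bw_k)<\lambda$. Here $C$ depends only on the inputs.
\end{corollary}

The true values are at most $1/(1-\gamma)$ in modulus, so for large $\bar Q$ the first alternative is a divergence of the critic. The time scale $N/\eps^2$ is the same as in Theorem \ref{thm:limit}.

\begin{remark}[The actor]
Suppose that all signals lie in a subspace of $\R^M$. Theorem \ref{thm:relu} and its proof remain valid if $Q$ is replaced by its projection onto that subspace, both in the bound $\bar Q$ and in the definition of $\pl_\ell$. For a softmax actor the projection is the vector of centred logits. Hence a ReLU actor whose updates do not die out must develop large logit gaps or lose plasticity.
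\end{remark}

\section{Derivation of the limit equation}\label{s:derive}

In this section $T$ is fixed and $N$ is large. The constants $C,\kappa>0$ do not depend on $N$. We write $X\lesssim Y$ or $X=\tO(Y)$ if $|X|\le(\log N)^CY$. ``With high probability'' means with probability at least $1-N^{-3}$. We shall intersect $O(N)$ such events.

\subsection{Existence and uniqueness of solutions}

The following two lemmas are proved in Appendix \ref{s:app}.

\begin{lemma}\label{lem:G}
There is a constant $C_0=C_0(M,\gamma)$ such that, for every fully supported $g$, every $\lambda>0$ and all $A,A'\succeq\lambda I$,
\[
|G(g,A)|\le C_0,\qquad |G(g,A)-G(g,A')|\le C_0|A-A'|/\lambda .
\]
\end{lemma}

Let $\mathcal G$ be the set of measurable matrix paths on $[0,T]$ with $|G_\tau|\le C_0$ and $G_\tau+G_\tau^\top\succeq0$. For $G\in\mathcal G$, let $\Phi^G$ be the flow of $b(\cdot\,;G_\tau)$, and let $\nu^G_\tau$ be the image of $\nu_0$ under $\Phi^G_\tau$.

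\begin{lemma}\label{lem:flow}
The following statements hold uniformly over $G,G'\in\mathcal G$ and $\tau\le T$.
\begin{enumerate}
\item The flow preserves the strip $\{|c|\le1\}$, and $\nu^G_\tau$ is invariant under $c\mapsto-c$. On the strip,
\[
|\Phi^G_\tau-\Phi^{G'}_\tau|\le C\sup_{t\le\tau}\Big|\int_0^t(G-G')\Big| .
\]
\item We have $A(\nu^G_\tau)\succeq\lambda_TI$ for some $\lambda_T>0$.
\item If $\psi$ is bounded and Lipschitz on the strip, then with high probability
\[
\sup_{G,\tau}\Big|\frac1N\sum_i\psi(\Phi^G_\tau(\omega^i_0))-\langle\psi,\nu^G_\tau\rangle\Big|\lesssim N^{-1/2}.
\]
\end{enumerate}
\end{lemma}

Given a continuous path $A_\tau\succeq\lambda_TI$, put $G_\tau=G(g_\tau,A_\tau)$ and $\hat A_\tau=A(\nu^G_\tau)$. By the two lemmas, $\hat A$ is a path of the same kind, and $|\hat A_\tau-\hat A'_\tau|\le C\int_0^\tau|A-A'|$. Picard iteration gives a unique fixed point. Hence \eqref{eq:MV} has a unique solution on every interval $[0,T]$.

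\subsection{Evolution of the Prelimit Processes}

We use the actor only through the following estimates, valid for $k\le K$:
\begin{equation}\label{eq:slowactor}
|\Delta g_k|\le C\eps\zeta_k,\qquad\sum_{k\le K}\eps\zeta_k\lesssim N^{1/2-\vartheta},\qquad\sum_{k\le K}\eps\zeta_k^2\le C .
\end{equation}
The two sums are elementary. By \eqref{eq:actor}, each output weight of the actor changes by at most $C\zeta_kN^{-3/2}$ per step, and so by $\tO(N^{-\vartheta})$ in total. These weights therefore stay bounded. It follows that $|\Delta\theta^i_k|\le C\zeta_kN^{-3/2}$ and $|\Delta P_k|\le C\eps\zeta_k$. Since also $|\Delta\eta_k|\le C\eps\zeta_k$, the first estimate follows.

A subscript $k$ on $\sP,\pi,V,L,s,\Gamma$ refers to the policy $g_k$. Put $A_k=A(\nu^N_k)$, $G_k=G(g_k,A_k)$ and $\chi=(\log N)^{2n_0}$. Since $\eta_k\ge\kappa/\log^2N$, all entries of $\sP_k^{n_0}$ and of $\pi_k$ are at least $\kappa/\chi$. The maps $g\mapsto V^g$ and $g\mapsto s_g^2$ are Lipschitz, so in particular $|\Delta V_k|\le C\eps\zeta_k$.

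Let $k_*$ be the minimum of $K$ and the first $k$ at which one of the bounds
\begin{equation}\label{eq:stop}
\max_i|c^i_k|\le2,\qquad A_k\succeq\tfrac12\lambda_TI,\qquad|\phi_k|\le\chi
\end{equation}
fails. By Hoeffding's inequality, with high probability $|\phi_0|^2\le C\log N$ and \eqref{eq:stop} holds at $k=0$. We work on this event. For $k<k_*$ we have $u_k\lesssim\eps$, $\Delta\phi_k\lesssim\eps$ and $|\Delta\omega^i_k|+|\Delta A_k|\lesssim N^{-3/2}$. Hence \eqref{eq:stop} holds at $k_*$ up to a factor of two. Define
\[
y_k=A_k^{-1}\phi_k,\qquad d_k=|\phi_k|+\eps,\qquad
(\mathcal T_k)_{\xi\xi'\xi''}=\langle\nabla h_{\xi'}^\top\nabla^2h_\xi\nabla h_{\xi''},\nu^N_k\rangle .
\]
The functions $\nabla h_\xi$ and $\nabla^2h_\xi$ are bounded and Lipschitz for bounded $c$. For $k<k_*$, Taylor's formula therefore gives
\begin{align}
\Delta Q_k(\xi)&=(A_ku_k)(\xi)+\frac{1}{2\sqrt N}\sum_{\xi',\xi''}(\mathcal T_k)_{\xi\xi'\xi''}u_k(\xi')u_k(\xi'')+\tO(N^{-4}),\label{eq:dQ}\\
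(\Delta A_k)_{\xi\xi'}&=\frac1{\sqrt N}\sum_{\xi''}\big((\mathcal T_k)_{\xi\xi'\xi''}+(\mathcal T_k)_{\xi'\xi\xi''}\big)u_k(\xi'')+\tO(N^{-3}).\nonumber
\end{align}
Insert these into the identity $A_k\Delta y_k=\Delta Q_k-\Delta V_k-(\Delta A_k)y_{k+1}$, and use $y_{k+1}\lesssim d_k$. We obtain
\begin{equation}\label{eq:dy}
\Delta y_k=u_k-A_k^{-1}\Delta V_k+N^{-1/2}\big(\mathcal E_k[y_{k+1}u_k^\top]+\mathcal E'_k[u_ku_k^\top]\big)+\tO(N^{-3}d_k).
\end{equation}
Here $\mathcal E_k$ and $\mathcal E'_k$ are linear maps from matrices to vectors. Their coefficients are fixed bilinear functions of $A_k^{-1}$ and $\mathcal T_k$, so their norms are at most $C|\mathcal T_k|$. In particular,
\begin{equation}\label{eq:dycrude}
\Delta y_k=u_k-A_k^{-1}\Delta V_k+\tO(N^{-3/2}d_k).
\end{equation}

We remove the fast motion of a neuron by setting $\hat\omega^i_k=\omega^i_k-N^{-1/2}J(\omega^i_k)y_k$. By \eqref{eq:update},
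\[
\Delta\hat\omega^i_k=-N^{-1/2}\big(J(\omega^i_{k+1})-J(\omega^i_k)\big)y_{k+1}-N^{-1/2}J(\omega^i_k)(\Delta y_k-u_k).
\]
Expanding the first term, and using \eqref{eq:dy} in the second, gives
\begin{equation}\label{eq:corrected}
\Delta\hat\omega^i_k=\frac1N\,b(\omega^i_k;y_{k+1}u_k^\top)-\frac1NJ(\omega^i_k)\big(\mathcal E_k[y_{k+1}u_k^\top]+\mathcal E'_k[u_ku_k^\top]\big)+\tO\big(N^{-1/2}\eps\zeta_k+N^{-7/2}\big).
\end{equation}
By \eqref{eq:slowactor}, the remainders sum to $\tO(N^{-\vartheta})$.

\subsection{Poisson Equations}

Let $\F_k$ be generated by the initial weights, the two chains up to step $k$, and the rewards before step $k$. The critic $Q_k$ and the policies $g_k,g_{k+1}$ are $\F_k$-measurable. Given $\F_k$, the pair $\xi_{k+1}$ has law $\sP_{k+1}(\xi_k,\cdot)$. The Bellman equation gives, for $k<k_*$,
\begin{equation}\label{eq:moments}
\E[\delta_k\mid\F_k]=-\big((I-\gamma\sP_k)\phi_k\big)(\xi_k),\qquad\E[\delta_k^2\mid\F_k]=s_k(\xi_k)^2+\tO(d_k).
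\end{equation}
Call an adapted sequence of $M\times M$ matrices $(F_k)_{k\le k_*}$ \emph{slow} if $F_k\lesssim1$ and $\Delta F_k\lesssim N^{-3/2}+\eps\zeta_k$, with deterministic constants.

\begin{lemma}\label{lem:poisson}
Let $F$ be slow. With high probability, for all $j\le n\le k_*$, the two sums
\[
\sum_{k=j}^{n-1}\big(y_k^\top F_ku_k+\eps\,y_k^\top F_kL_kA_ky_k\big),\qquad
\sum_{k=j}^{n-1}\big(u_k^\top F_ku_k-\eps^2\tr(F_k\Gamma_k)\big)
\]
are $\tO\big(\eps\sqrt{n-j}+\eps^2\sum_{k=j}^{n-1}d_k\big)$.
\end{lemma}

\begin{proof}
Let $R_k=\sum_{l\ge0}(\sP_k^l-\bm 1\pi_k^\top)=(I-\sP_k+\bm 1\pi_k^\top)^{-1}-\bm 1\pi_k^\top$. The lower bound on $\sP_k^{n_0}$ gives $R_k\lesssim1$. We have $(I-\sP_k)R_k=I-\bm 1\pi_k^\top$, and hence $\Delta\pi_k^\top=\pi_{k+1}^\top(\Delta\sP_k)R_k$. With the resolvent identity this yields
\begin{equation}\label{eq:dpi}
|\Delta\pi_k|+|\Delta R_k|\lesssim\eps\zeta_k .
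\end{equation}
Let $H_k\in\R^M$ be adapted with $H_k\lesssim1$, and put $\hat H_k=R_kH_k$. Then
\begin{align*}
H_k(\xi_k)-\pi_k\cdot H_k={}&\big[\hat H_k(\xi_k)-\hat H_{k+1}(\xi_{k+1})\big]+\big[\hat H_k(\xi_{k+1})-(\sP_{k+1}\hat H_k)(\xi_k)\big]\\
&+(\Delta\hat H_k)(\xi_{k+1})+\big((\Delta\sP_k)\hat H_k\big)(\xi_k).
\end{align*}
The first bracket telescopes. The second, multiplied by $\bm 1_{k<k_*}$, is a martingale difference of size $\tO(1)$. By Azuma's inequality and a union bound over $(j,n)$, with high probability
\begin{equation}\label{eq:poisson}
\sum_{k=j}^{n-1}\big(H_k(\xi_k)-\pi_k\cdot H_k\big)\lesssim\sqrt{n-j}+\sum_{k=j}^{n-1}\big(|\Delta H_k|+\eps|H_k|\big).
\end{equation}
Azuma's inequality also allows us to replace $y_k^\top F_ku_k$ and $u_k^\top F_ku_k$ by their conditional means, at a cost of $\tO(\eps\sqrt{n-j})$.

By \eqref{eq:moments}, the first mean is $\eps H_k(\xi_k)$ with $H_k(\xi)=-(F_k^\top y_k)(\xi)\,((I-\gamma\sP_k)\phi_k)(\xi)$. Here $\pi_k\cdot H_k=-y_k^\top F_kL_kA_ky_k$ and $|\Delta H_k|+\eps|H_k|\lesssim\eps d_k$. The second mean is $\eps^2H_k(\xi_k)+\tO(\eps^2d_k)$ with $H_k(\xi)=(F_k)_{\xi\xi}s_k(\xi)^2$. Here $\pi_k\cdot H_k=\tr(F_k\Gamma_k)$ and $|\Delta H_k|+\eps|H_k|\lesssim\eps\le d_k$. In both cases \eqref{eq:poisson} completes the proof.
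\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
With high probability, $\max_{k\le k_*}|\phi_k|^2\le C\chi$ and $\sum_{k<k_*}d_k^2\lesssim N^2$.
\end{lemma}

\begin{proof}
The quantity $Y_k=\phi_k\cdot y_k$ lies between $\kappa|\phi_k|^2$ and $C|\phi_k|^2$. By \eqref{eq:dQ} and \eqref{eq:dycrude},
\[
\Delta Y_k=2\phi_k\cdot u_k-2y_k\cdot\Delta V_k+\tO\big(\eps^2+N^{-3/2}|\phi_k|^2\big).
\]
Apply Lemma \ref{lem:poisson} with $F_k=A_k$. It replaces $\phi_k\cdot u_k$ by $-\eps\phi_k^\top L_k\phi_k$, with a total error of at most $1+\tO(\eps^2(n-j))$ on $[j,n)$. By \eqref{eq:coercive}, this new term is at most $-\kappa\eps|\phi_k|^2/\chi$. It absorbs $\tO(N^{-3/2}|\phi_k|^2)$. By Young's inequality it also absorbs $|y_k\cdot\Delta V_k|\le C\eps\zeta_k|\phi_k|$, leaving $C\chi\eps\zeta_k^2$. Using \eqref{eq:slowactor}, and decreasing $\kappa$, we obtain
\[
Y_n+\frac{\kappa\eps}{\chi}\sum_{k=j}^{n-1}|\phi_k|^2\le Y_j+C\chi+\tO\big(\eps^2(n-j)\big),\qquad j\le n\le k_* .
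\]
Taking $j=0$ proves the second claim. For the first, let $j$ be the last index in $[0,n]$ with $|\phi_j|\le1$, or $j=0$ if there is none. Then $Y_j\le C\log N$. All terms of the sum after the first exceed one, so the sum absorbs the last term up to $O(1)$. Hence $Y_n\le C\chi$.
\end{proof}

By the Cauchy--Schwarz inequality, $\sum_{k<k_*}d_k\lesssim N^{5/2}$. Both sums in Lemma \ref{lem:poisson} are therefore $\tO(\sqrt N)$. We write $X_k\simeq X'_k$ if, with high probability, $\sum_{k<n}(X_k-X'_k)\lesssim\sqrt N$ for all $n\le k_*$. Thus, for slow $F$,
\begin{equation}\label{eq:rules}
y_k^\top F_ku_k\simeq-\eps\,y_k^\top F_kL_kA_ky_k,\qquad u_k^\top F_ku_k\simeq\eps^2\tr(F_k\Gamma_k),\qquad\tO(\eps\zeta_k+N^{-3/2}d_k^2)\simeq0 .
\end{equation}

\subsection{Identification of the Limit}

\begin{lemma}\label{lem:average}
If $F$ is slow, then
\[
\eps\,y_k^\top F_kL_kA_ky_k\simeq\eps^2\tr(F_kG_k),\qquad y_{k+1}^\top F_ku_k\simeq\eps^2\sum_{\xi,\xi'}(F_k)_{\xi\xi'}(G_k)_{\xi\xi'} .
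\]
\end{lemma}

\begin{proof}
The sequence $B_k=L_kA_k$ is slow by \eqref{eq:dpi}. Let $W_k$ be the symmetric solution of
\[
W_kB_k+B_k^\top W_k=F_kB_k+B_k^\top F_k^\top .
\]
By \eqref{eq:hurwitz}, the solution operator $X\mapsto\int_0^\infty e^{-tB_k^\top}Xe^{-tB_k}dt$ has norm $\tO(1)$. Subtracting the equations at steps $k$ and $k+1$ shows that $W$ is slow. By \eqref{eq:dycrude},
\[
\Delta(y_k^\top W_ky_k)=2y_k^\top W_ku_k+u_k^\top W_ku_k+\tO(\eps\zeta_k+N^{-3/2}d_k^2).
\]
The left side telescopes to $\tO(1)$. Hence \eqref{eq:rules} gives $2\eps\,y_k^\top W_kB_ky_k\simeq\eps^2\tr(W_k\Gamma_k)$. The definition of $W_k$ gives $y^\top W_kB_ky=y^\top F_kB_ky$ for every $y$. With $S_k$ as in \eqref{eq:G},
\[
\tr(W_k\Gamma_k)=\tr\big((W_kB_k+B_k^\top W_k)S_k\big)=2\tr(F_kB_kS_k)=2\tr(F_kG_k).
\]
This proves the first claim. For the second, \eqref{eq:dycrude} and \eqref{eq:rules} give
\[
y_{k+1}^\top F_ku_k\simeq y_k^\top F_ku_k+u_k^\top F_ku_k\simeq\eps^2\tr\big(F_k(\Gamma_k-G_k)\big)=\eps^2\tr(F_kG_k^\top).\qedhere
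\]
\end{proof}

\subsection{Proof of convergence}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
In each coordinate of \eqref{eq:corrected}, the coefficients of $y_{k+1}u_k^\top$ and $u_ku_k^\top$ form slow sequences, uniformly in $i$. By Lemma \ref{lem:average} and \eqref{eq:rules}, we may replace these two matrices by $\eps^2G_k$ and $\eps^2\Gamma_k$. Also $\hat\omega^i_k-\omega^i_k\lesssim N^{-1/2}$. Outside an event of probability $O(N^{-2})$ we therefore have, for all $i$ and all $n\le k_*$,
\begin{equation}\label{eq:almost}
\Big|\omega^i_n-\omega^i_0-\frac{\eps^2}N\sum_{k<n}b(\omega^i_k;G_k)\Big|\le C\,\frac{\eps^2}N\sum_{k<n}|\mathcal T_k|+\tO(N^{-\vartheta}).
\end{equation}
The constant $C$ contains no logarithm, by Lemma \ref{lem:G}.

Let $D_n=\max_i|\omega^i_n-\Phi_{\tau_n}(\omega^i_0)|$. The flow $\Phi$ is random, but it is always of the form $\Phi^G$ with $G\in\mathcal G$, so Lemma \ref{lem:flow}(3) applies to it. The integrand defining $\mathcal T_k$ is odd in $c$, because $h$ is. Its integral against $\nu_\tau$ is therefore zero. It follows that
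\[
|A_k-A(\nu_{\tau_k})|+|\mathcal T_k|\le CD_k+\tO(N^{-1/2}).
\]
Now compare \eqref{eq:almost} with the integral form of \eqref{eq:MV}. The policy is constant on each interval $[\tau_k,\tau_{k+1})$, so the Riemann sum has error $O(\eps^2/N)$. The Lipschitz bound of Lemma \ref{lem:G} gives
\[
D_n\le C\,\frac{\eps^2}N\sum_{k<n}D_k+\tO(N^{-\vartheta}),\qquad n\le k_* .
\]
Since $K\eps^2/N\le T$, Gronwall's lemma yields $D_n\lesssim N^{-\vartheta}$. By Lemma \ref{lem:flow}, the first two bounds of \eqref{eq:stop} then hold at $k_*$. The third holds by Lemma \ref{lem:track}. Hence $k_*=K$, and \eqref{eq:main1} follows with one more use of Lemma \ref{lem:flow}(3).

Finally, take $F_k=A_k$ in the first claim of Lemma \ref{lem:average}. Since $\tr(A_kG_k)=\frac12\tr(A_k\Gamma_k)$, it reads $\eps\phi_k^\top L_k\phi_k\simeq\frac12\eps^2\tr(\Gamma_kA_k)$. Multiplying by $N/(\eps K)$ gives \eqref{eq:main2}.
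\end{proof}

\section{Analysis of the limiting equation}\label{s:analysis}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Follow one neuron $\omega=(c,w)$ along \eqref{eq:MV}. Write $z_\xi=w\cdot\xi$, and let $\Gamma_\xi$ be the diagonal entries of $\Gamma_{g_\tau}$. Differentiating $h$ gives
\begin{align*}
\dot c&=-c\sum_{\xi,\xi'}G_{\xi\xi'}\,\sigma'(z_\xi)\sigma'(z_{\xi'})\,\xi\cdot\xi',\\
\dot w&=-\sum_{\xi,\xi'}G_{\xi\xi'}\big(\sigma'(z_\xi)\sigma(z_{\xi'})+c^2\sigma''(z_\xi)\sigma'(z_{\xi'})\,\xi\cdot\xi'\big)\,\xi .
\end{align*}
In the first equation $G$ is paired with a symmetric matrix, so only its symmetric part $\Gamma/2$ contributes. Thus
\begin{equation}\label{eq:c2}
\frac{d}{d\tau}c^2=-\sum_\xi\Gamma_\xi\,c^2\sigma'(z_\xi)^2|\xi|^2 .
\end{equation}
Integrating in time and against $\nu_0$ proves \eqref{eq:diss1}.

\emph{Case (i).} On the ball $|\omega|<\rho+1$, each $h_\xi$ is homogeneous of degree $m+1$. Euler's identity gives $\nabla^2h_\xi(\omega)\,\omega=m\nabla h_\xi(\omega)$. Therefore
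\[
\frac d{d\tau}|\omega|^2=-2m\sum_{\xi,\xi'}G_{\xi\xi'}\nabla h_\xi\cdot\nabla h_{\xi'}=-m\sum_\xi\Gamma_\xi|\nabla h_\xi|^2 .
\]
So the neuron stays in $\{|\omega|\le\rho\}$, and the integral in \eqref{eq:diss2} is at most $\rho^2/m$.

\emph{Case (ii).} For orthonormal inputs,
\begin{equation}\label{eq:z}
\dot z_\xi=-\sigma'(z_\xi)\Big(\sum_{\xi'}G_{\xi\xi'}\sigma(z_{\xi'})+\tfrac12\Gamma_\xi c^2\sigma''(z_\xi)\Big).
\end{equation}
Let $\Psi(z)=z+e^z$ for the sigmoid and $\Psi(z)=\frac12\sinh^2z$ for $\tanh$. In both cases $\Psi'=\sigma/\sigma'$ and $|\sigma''|\le2\sigma'$. Since $|c|\le1$,
\[
\frac d{d\tau}\sum_\xi\Psi(z_\xi)=-\frac12\sum_\xi\Gamma_\xi\big(\sigma^2+c^2\sigma\sigma''\big)(z_\xi)\le\sum_\xi\Gamma_\xi\Big(-\frac14\sigma(z_\xi)^2+c^2\sigma'(z_\xi)^2\Big).
\]
Together with \eqref{eq:c2}, this gives
\[
\frac d{d\tau}\Big(4\sum_\xi\Psi(z_\xi)+5c^2\Big)\le-\sum_\xi\Gamma_\xi|\nabla h_\xi|^2 .
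\]
The bracket is integrable at time zero. For $\tanh$ it is nonnegative. For the sigmoid, \eqref{eq:z} and Lemma \ref{lem:G} give $|\dot z_\xi|\le Ce^{z_\xi}$. Hence $e^{-z_\xi(T)}\le e^{-z_\xi(0)}+CT$, and so $\Psi(z_\xi(T))\ge-|z_\xi(0)|-\log(1+CT)$. Integration proves \eqref{eq:diss2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Apply \eqref{eq:main1} to the integrands of the kernel. The averages in the corollary then differ by $o(1)$ from the corresponding averages of the limit over $[0,T]$. Now use $\Gamma_g\succeq s^2\diag(\pi^g)$ and Theorem \ref{thm:collapse}. For a constant exploration rate $\eta$, all entries of $\pi^{g_k}$ are at least a fixed multiple of $\eta^{n_0}$.
\end{proof}

\section{Analysis of ReLU networks}\label{s:relu}

In this section $\sigma(z)=\max(z,0)$, constants depend only on the inputs, and $\|\bw\|^2=\sum_i|\omega^i|^2$.

\subsection{Bounds for the displacement of a neuron}

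The first lemma is in the spirit of the perceptron boundedness theorem \cite{BL}. Its constant does not depend on the number of steps.

\begin{lemma}\label{lem:gates}
For every finite set $\Xi$ of nonzero vectors there is a constant $C_\Xi$ with the following property. Suppose that $|z_k(\xi)|\le\varrho$ and $|q_k|\le\varrho$ for all $k$ and $\xi$, and that
\[
\Delta w_k=\sum_{\xi\in\Xi}\bm 1_{\{w_k\cdot\xi>0\}}\,\Delta z_k(\xi)\,\xi+\Delta q_k .
\]
Then $|w_k-w_0|\le C_\Xi\,\varrho$ for all $k$.
\end{lemma}

\begin{proof}
We may take $\varrho>0$. We use induction on the size of $\Xi$, the empty set being trivial. The component of $w_k$ orthogonal to $\Xi$ moves only with $q_k$ and does not affect the indicators. We may therefore assume that $\Xi$ spans the space. Then, for some $a>0$, every $w$ is at distance at least $a|w|$ from one of the hyperplanes $\xi^\perp$.

Suppose that one indicator is frozen from some time $j$ onwards. Its term can be absorbed into $q$. By the induction hypothesis, the modified sequence stays within $C'\varrho$ of $w_j$, where $C'$ depends only on $\Xi$.

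Let $j$ be the first time at which $|w_j|>C'\varrho/a$. If there is none, we are done. Otherwise some hyperplane $\xi^\perp$ is farther than $C'\varrho$ from $w_j$. Freeze its indicator at time $j$. The modified sequence never reaches this hyperplane, so it coincides with the true sequence. Thus $|w_k-w_j|\le C'\varrho$ for all $k\ge j$. Before time $j$ the sequence lies in the ball of radius $C'\varrho/a$, and a single step has size at most $C\varrho$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:move}
There are $\kappa_1,C_1>0$ with the following property. Apply a signal of length $\ell\le\kappa_1\sqrt N$ to any network $\bw_0$, and let $R=\max_k|Z_k|$. Then for all $i$ and $k$,
\[
|\omega^i_k-\omega^i_0|\le\varrho_i:=C_1R\,|\omega^i_0|/\sqrt N,\qquad\text{and}\qquad\varrho_i\le|\omega^i_0| .
\]
\end{lemma}

\begin{proof}
Drop the index $i$, and let $D=\max_k|\omega_k-\omega_0|$. The sequence $w_k$ has the form of Lemma \ref{lem:gates}, with
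\[
z_k=\frac{c_0Z_k}{\sqrt N},\qquad q_k=\frac1{\sqrt N}\sum_{j<k}(c_j-c_0)\sum_\xi\bm 1_{\{w_j\cdot\xi>0\}}u_j(\xi)\,\xi .
\]
Hence $|w_k-w_0|\le C(R|\omega_0|+\ell D)/\sqrt N$. The same bound holds for
\[
c_k-c_0=\frac1{\sqrt N}\sum_\xi\Big(\sigma(w_0\cdot\xi)Z_k(\xi)+\sum_{j<k}\big(\sigma(w_j\cdot\xi)-\sigma(w_0\cdot\xi)\big)u_j(\xi)\Big).
\]
For small $\kappa_1$ the term containing $D$ can be absorbed, which proves the first claim. Since $R\le\ell$, the second follows after decreasing $\kappa_1$.
\end{proof}

\subsection{The dissipation law}

The next lemma is the pathwise counterpart of Theorem \ref{thm:collapse}. It says that the squared norm of the network decreases by the sum of its squared steps. The error depends on the net push, and not on the length of the signal.

\begin{lemma}\label{lem:law}
In the setting of Lemma \ref{lem:move}, for a signal of $n$ steps,
\[
\Big|\,\|\bw_n\|^2-\|\bw_0\|^2+\sum_{k<n}\|\Delta\bw_k\|^2\Big|\le4R\,|Q_0|+CR^2\,\frac{\|\bw_0\|^2}N .
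\]
\end{lemma}

\begin{proof}
Euler's identity $\omega\cdot\nabla h_\xi(\omega)=2h_\xi(\omega)$ gives the standard formula (compare \cite{DHL})
\begin{equation}\label{eq:euler}
\|\bw_{k+1}\|^2-\|\bw_k\|^2=4\,Q_k\cdot u_k+\|\Delta\bw_k\|^2 .
\end{equation}
To evaluate $\sum_kQ_k\cdot u_k$, we construct for each neuron a reference point lying on all the nearby kinks. Drop the index $i$. Start with $\mathcal S=\emptyset$ and $\bar w=w_0$. While some input satisfies
\[
0<|\bar w\cdot\xi|\le|\xi|\,(|\bar w-w_0|+\varrho),
\]
add it to $\mathcal S$, and let $\bar w$ be the orthogonal projection of $w_0$ onto $\mathcal S^\perp$. This stops after at most $M$ rounds. By induction on the rounds, $|w_0\cdot\xi|\le C\varrho$ for $\xi\in\mathcal S$, and hence $|\bar w-w_0|\le C\varrho$. At the end, each $\bar w\cdot\xi$ is either zero or has the same sign as $w_k\cdot\xi$ for every $k$. In both cases $\sigma(\bar w\cdot\xi)=\sigma'(w_k\cdot\xi)\,\bar w\cdot\xi$. With $\bar\omega=(c_0,\bar w)$ we obtain the exact identity
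\[
h_\xi(\omega_k)-h_\xi(\bar\omega)=\nabla h_\xi(\omega_k)\cdot(\omega_k-\bar\omega)-(c_k-c_0)\,\sigma'(w_k\cdot\xi)\,(w_k-\bar w)\cdot\xi .
\]
Its last term is $O(\varrho^2)$.

Let $\bar{\bw}$ be the network of reference points, let $Q^\circ$ be its output, and put $E=\|\bw_0\|^2/N$. Then $\sum_i\varrho_i^2=C_1^2R^2E$ and $|Q^\circ-Q_0|\le CRE$. Multiply the identity by $u_k(\xi)/\sqrt N$, and sum over $\xi$, $i$ and $k$. Since $\sum_k|u_k|\le\kappa_1\sqrt N$, this gives
\[
\sum_{k<n}Q_k\cdot u_k=Q^\circ\cdot Z_n+\sum_{k<n}(\bw_k-\bar{\bw})\cdot\Delta\bw_k+O(R^2E).
\]
The sum on the right equals $\frac12\big(\|\bw_n-\bar{\bw}\|^2-\|\bw_0-\bar{\bw}\|^2-\sum_k\|\Delta\bw_k\|^2\big)$, and its first two terms are $O(R^2E)$. Hence
\[
\sum_{k<n}Q_k\cdot u_k=Q_0\cdot Z_n-\frac12\sum_{k<n}\|\Delta\bw_k\|^2+O(R^2E).
\]
Substituting this into the sum of \eqref{eq:euler} proves the lemma.
\end{proof}

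\subsection{Lifetime of the network (Proof of Theorem \ref{thm:relu})}

A signal of length $\Lambda$ whose steps are at most $\ell/2$ can be cut into at most $1+2\Lambda/\ell$ consecutive \emph{windows}, each of length at most $\ell$.

\begin{proof}[Proof of part 2]
With probability tending to one, $\|\bw_0\|^2\le(d+2)N$. Nothing else about the initialisation is used. Suppose that $\Lambda=\sum_k|u_k|\le\lambda^2\ell N/\bar Q^2$ and that $\pl_\ell(\bw_k)\ge\lambda$ for all $k\le n$. It suffices to show that $\sum_k|u_k|^2\le CN/\lambda^2$. This is clear if $\Lambda\le\ell$. Otherwise there are at most $3\lambda^2N/\bar Q^2$ windows.

Each window is itself a test signal for the plasticity at its starting point. The output moves by at most $2\bar Q$, so the net push within the window is at most $2\bar Q/\lambda$. Let $X_j$ be the value of $1+\|\bw\|^2/N$ at the start of window $j$. By Lemma \ref{lem:law},
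\[
X_{j+1}+\frac1N\sum_{k\in\text{window }j}\|\Delta\bw_k\|^2\le\Big(1+\frac{C\bar Q^2}{\lambda^2N}\Big)X_j .
\]
The bound on the number of windows gives first $X_j\le C$, and then, on summing, $\sum_{k<n}\|\Delta\bw_k\|^2\le CN$.

By Lemma \ref{lem:move}, $\|\bw_k\|^2\le CN$ for all $k\le n$. We have $|h_\xi(\omega)-h_\xi(\omega')|\le C(|\omega|+|\omega'|)|\omega-\omega'|$, so the Cauchy--Schwarz inequality gives $|\Delta Q_k|\le C\|\Delta\bw_k\|$. The single step $u_k$ is also a test signal, and hence $\lambda|u_k|\le|\Delta Q_k|$. Therefore $\lambda^2\sum_k|u_k|^2\le CN$.
\end{proof}

\begin{proof}[Proof of part 1]
Let $\iota\in(0,\min(1,\kappa_1)]$ be a small constant, and put $m_i=|\omega^i_0|$ and $\ell_*=\iota\sqrt N$. We claim that, with probability tending to one,
\begin{equation}\label{eq:fresh}
|\omega^i-\omega^i_0|\le\iota m_i\ \text{ for all }i\quad\Longrightarrow\quad\pl_{\ell_*}(\bw)\ge\lambda_0/2 .
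\end{equation}
Apply to such a network a signal of length at most $\ell_*$, and let $R=\max_k|Z_k|$. By Lemma \ref{lem:move}, neuron $i$ moves by at most $CRm_i/\sqrt N$. It therefore stays within $C_2\iota m_i$ of $\omega^i_0$, where $C_2$ does not depend on $\iota$. Call $i$ \emph{regular} if $|w^i_0\cdot\xi|>C_2\iota m_i|\xi|$ for all $\xi$.

For a regular neuron, each $h_\xi$ is a fixed quadratic form on this ball, so $J$ is Lipschitz there. Summing \eqref{eq:update} shows that its displacement is $N^{-1/2}\big(J(\omega^i_0)Z_k+O(\iota Rm_i)\big)$. Its contribution to the change of the output is then $N^{-1}\big((J^\top J)(\omega^i_0)Z_k+O(\iota Rm_i^2)\big)$. For an irregular neuron the same formula holds with the error $O(Rm_i^2)$. Hence the change of the output differs from $A(\nu^N_0)Z_k$ by at most
\[
CR\Big(\frac\iota N\sum_im_i^2+\frac1N\sum_{i\text{ irregular}}m_i^2\Big).
\]
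By the law of large numbers, $A(\nu^N_0)\to A(\nu_0)$, and the bracket has a limit which tends to zero with $\iota$. This proves \eqref{eq:fresh} for a small enough $\iota$.

Now take $\kappa\le\iota$, and cut the training signal into at most $1+2\kappa\sqrt N/(\iota\bar Q)$ windows of length at most $\ell_*$. Suppose that the hypothesis of \eqref{eq:fresh} holds at the start of a window. Then its net push is at most $4\bar Q/\lambda_0$, so neuron $i$ moves by at most $C\bar Qm_i/\sqrt N$ during the window. These bounds add up to at most $C(\kappa+2\kappa/\iota)m_i$, which is less than $\iota m_i$ for small $\kappa$. By induction, the hypothesis of \eqref{eq:fresh} holds at every step. Since $\pl_\ell\ge\pl_{\ell_*}$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relu}]
Let $C'\ge1$ be the constant of Theorem \ref{thm:relu}, and let $n=\lceil2C'N/(\eps^2s^2\lambda^2)\rceil$. As long as $|Q_k|\le\bar Q$ we have $|\delta_k|\le3\bar Q$. Apply Azuma's inequality to $\delta_k^2$ minus its conditional mean, stopped when $|Q_k|$ first exceeds $\bar Q$. Since $n/\bar Q^4\to\infty$, with probability tending to one either this happens by step $n$, or
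\[
\sum_{k<n}|u_k|^2\ge\tfrac12\eps^2s^2n\ge C'N/\lambda^2 .
\]
If it does not happen, then $|u_k|\le3\eps\bar Q$. For a large enough $C$, the given $\ell$ then satisfies $|u_k|\le\ell/2$ and $\sum_k|u_k|\le\lambda^2\ell N/\bar Q^2$. Also $\ell=o(\sqrt N)$, so part 2 of Theorem \ref{thm:relu} applies.
\end{proof}

\section{Conclusion}

A wide critic trained with a constant step $\eps$ on noisy errors has a lifetime of about $N/\eps^2$ steps. For the algorithm of \cite{LSW} we have identified the dynamics on this scale and shown that they consume the kernel. For ReLU networks with a fixed step we have shown that a lifetime proportional to $N$ cannot be avoided by any choice of persistent error signals.

The results have limits. The input set is finite, the networks have one hidden layer, and the updates are plain gradient steps, without normalisation, adaptive step sizes or regularisation. For sigmoid units on general inputs we have proved the collapse of $A^\hid$ only. Theorem \ref{thm:limit} does not reach beyond order $N^3$ steps, and Theorem \ref{thm:relu} does not say whether lost plasticity can later be regained. It would be interesting to settle these last two points, and to extend Lemma \ref{lem:law} to deep networks.

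\appendix
\section{Properties of the Limit Equation}\label{s:app}

\subsection{Proof of Lemma \ref{lem:G}}

Let $D=\diag(\pi^g)$. Replace each $X\in\{L_g,S,\Gamma_g,G\}$ by $D^{-1/2}XD^{-1/2}$, and replace $A$ by $D^{1/2}AD^{1/2}$. The relations \eqref{eq:G} are preserved. We now have $|L-I|\le\gamma$ and $|\Gamma|\le(1-\gamma)^{-2}$. The relative distance
\[
\mu=\max_{z\ne0}\frac{|z^\top(A'-A)z|}{z^\top Az}
\]
is unchanged, and was at most $|A-A'|/\lambda$ originally. Since $|D|\le1$, it suffices to prove that the new matrices satisfy $|G|\le C$ and $|G'-G|\le C\mu$.

Let $\mathcal R$ be the closed cone of real matrices whose eigenvalues are all real. We claim that
\begin{equation}\label{eq:key}
|\Omega|\le C\operatorname{dist}(L^{-1}\Omega,\mathcal R)\qquad\text{whenever }\Omega^\top=-\Omega\text{ and }|L-I|\le\gamma .
\end{equation}
By homogeneity and compactness, it is enough to show that $X=L^{-1}\Omega\in\mathcal R$ forces $X=0$. If $Xz=tz$ with $z\ne0$ real, then $t\,z^\top Lz=z^\top\Omega z=0$. Since $z^\top Lz>0$, we get $t=0$. Thus $X$ is nilpotent. If $X\ne0$, there is a vector $z=Xy\ne0$ with $Xz=0$. Then $\Omega z=0$, and $z^\top Lz=z^\top\Omega y=0$, a contradiction. This proves \eqref{eq:key}.

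The linear space $\mathcal R_A=\{AS:S=S^\top\}$ is contained in $\mathcal R$, because $AS$ is similar to $A^{1/2}SA^{1/2}$. It contains $L^{-1}G$. Applying \eqref{eq:key} to $\Omega=G-\Gamma/2$ gives $|G|\le C$.

For the Lipschitz bound we may now assume that $\mu$ is small. Choose an orthonormal basis in which $A$ is diagonal with non-increasing entries. Take the Cholesky factorisation $A^{-1/2}A'A^{-1/2}=HH^\top$, where $H$ is lower triangular and $|H-I|\le C\mu$. Put $U=A^{1/2}HA^{-1/2}$, so that $A'=UAU^\top$. By the ordering of the diagonal, each entry of $U-I$ is at most the corresponding entry of $H-I$ in modulus. Hence $|U-I|\le C\mu$. The bounded matrix $L^{-1}G'=A'S'$ is therefore within $C\mu$ of
\[
U^{-1}A'S'U=A\,(U^\top S'U)\in\mathcal R_A .
\]
So $L^{-1}(G'-G)$ is within $C\mu$ of $\mathcal R_A$. The matrix $G'-G$ is antisymmetric, and \eqref{eq:key} gives $|G'-G|\le C\mu$. \qed

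\subsection{Proof of Lemma \ref{lem:flow}}

(1) The components of $b$ are displayed at the start of Section \ref{s:analysis}. The $c$-component is $-c$ times the pairing of $G$ with a positive semidefinite matrix, so $|c|$ does not increase. It is odd in $c$, while the $w$-component is even, so the flow commutes with $c\mapsto-c$. On the strip, $b$ is bounded and Lipschitz. Moreover,
\[
\Phi^G_\tau-\Phi^{G'}_\tau=\int_0^\tau\big(b(\Phi^G_t;G_t)-b(\Phi^{G'}_t;G_t)\big)\,dt+\int_0^\tau b(\Phi^{G'}_t;G_t-G'_t)\,dt .
\]
In the last integral the coefficients of $G_t-G'_t$ are bounded and Lipschitz in $t$. Integration by parts bounds it by $C\sup_{t\le\tau}|\int_0^t(G-G')|$, and Gronwall's lemma gives the claim.

(2) Let $v(w)=(\sigma(w\cdot\xi))_\xi$. Choose $w_1,\dots,w_M$ such that the vectors $v(w_j)$ form a basis. There are $a,\varrho>0$ such that every unit vector $z$ satisfies $|z\cdot v(w)|\ge a$ throughout one of the balls $|w-w_j|\le\varrho$. It suffices to bound from below the $\nu^G_\tau$-mass of these balls.

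The hyperplane $\{c=0\}$ is invariant forwards and backwards in time. So $(0,w_j)=\Phi^G_\tau(0,w'_j)$ for some $w'_j$ with $|w'_j-w_j|\le CT$. In case (a), the points $(0,w'_j)$ lie in a fixed compact subset of the support of $\nu_0$. The same is true in case (b) if we first scale the $w_j$ close to the origin, which homogeneity allows. Indeed, the origin is then a fixed point, so $|w'_j|\le e^{CT}|w_j|$. The flow sends the points of the strip within $\varrho e^{-CT}$ of $(0,w'_j)$ to within $\varrho$ of $(0,w_j)$. By compactness, the $\nu_0$-mass of these points is bounded below.

(3) We may take $\tau=T$, by setting $G=0$ after time $\tau$. The primitives of the elements of $\mathcal G$ are uniformly Lipschitz. For every $t>0$ they can therefore be covered by $e^{C/t}$ balls of radius $t$ in the supremum norm \cite[Theorem 2.7.1]{VW}. By (1), the same holds for the uniformly bounded class $\{\psi\circ\Phi^G_T\}$. Symmetrisation and Dudley's entropy bound \cite[Lemma 2.3.1 and Corollary 2.2.8]{VW} show that the expected supremum is at most $CN^{-1/2}(1+\int_0^1t^{-1/2}dt)$. Changing one neuron changes the supremum by at most $C/N$. By the bounded differences inequality, with high probability the supremum exceeds its mean by at most $C\sqrt{\log N/N}$. \qed

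\end{document}
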